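# The best kernel for a kernelised covariance matrix: sharp thresholds for a rare cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Ghosh, Mukherjee and Talukdar proposed to find small clusters from a covariance matrix that weights each pair of observations by a function of its distance. We ask which function is best. For a Gaussian cluster of size $n^{1-\beta}\ll\sqrt n$ in dimension $n^\gamma$, we find the exact separation at which some nonnegative kernel reveals the direction between the centres. Above it, a hard truncation succeeds. Below it, every kernel gives an asymptotically orthogonal direction. The best cut lies above the mean cross-cluster distance, and it lowers the required fourth power of the separation by a factor of up to 20. Our method also proves a conjecture of Jin, Ke and Wang on norm screening, for arbitrary weights. Finally, truncating pairwise sums in place of differences goes below both thresholds.

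## 1. Introduction

### 1.1. Kernelised covariance matrices and imbalanced clusters

For data $X_1,\dots,X_n\in\mathbb R^p$ and a function $\phi\ge0$, let
$$K_\phi=\sum_{i<j}\phi(|X_i-X_j|^2)\,(X_i-X_j)(X_i-X_j)^\top .$$
Such matrices appear in multiscale PCA [1] and in the work of Ghosh and Rigollet [2]. Their bulk spectra, in the absence of signal, are found in [3] by comparison with a degree-weighted covariance matrix.

Dong, Ghosh, Mukherjee and Talukdar [4] apply $K_\phi$ to imbalanced Gaussian mixtures. With unit noise and separation $\Delta$, squared distances have mean $2p$ within a cluster and $2p+\Delta^2$ across clusters. Aiming to select the cross-cluster pairs, they take the *midpoint kernel*
$$\phi_{\rm mid}(t)=\mathbf 1\{t\ge 2p+\Delta^2/2\}.$$
They prove error bounds when $\Delta^4$ exceeds an unspecified multiple of $p\log n$, and describe $\Delta\asymp p^{1/4}$ as a barrier for the approach.

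We ask what the whole family $K_\phi$ can achieve. It turns out that the kernel should not try to select the cross-cluster pairs. On an explicit range of parameters, the optimal cut at the critical separation is $2p+5\Delta^2$. This cut discards almost all cross-cluster pairs, and almost all pairs that it keeps lie inside the large cluster.

### 1.2. Screening and sparse PCA

After transposing the data matrix, our model becomes a sparse PCA problem. The closest sharp result is due to Jin, Ke and Wang [5]. They found the threshold for IF-PCA, which keeps the vectors of large norm and then applies PCA. Below the threshold they proved inconsistency and conjectured asymptotic orthogonality. We prove this conjecture, and give a spectral method that works below their threshold.

Covariance thresholding [6] has guarantees of the same order, without sharp constants. Searching over subsets of size $t$, in time $n^{O(t)}$, lowers the constant as $t$ grows [7, 8]. Our lower bounds therefore concern classes of spectral estimators, not all polynomial-time algorithms.

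## 2. Setup and background

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Put
$$\Lambda=\log n,\qquad \ell=2\sqrt{p\log n}.$$
An event holds *whp* if its probability tends to one. It holds *wop* if its complement has probability $O(n^{-D})$ for every $D$.

### 2.2. Gaussian mixture model

Partition $[n]=B\sqcup S$ with $|S|=m$, and let
$$X_i=\theta\mathbf 1\{i\in S\}+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}\sim N(0,I_p),\qquad \Delta=|\theta|,\qquad u=\theta/\Delta .$$
Since $K_\phi$ is translation invariant, centring $B$ at zero loses nothing. Throughout,
$$p=n^{\gamma+o(1)},\qquad m=n^{1-\beta+o(1)},\qquad \Delta^2=n^{\delta+o(1)},\qquad \frac{\Delta^4}{4p\log n}\to r,$$
where $0<\gamma\le1$, $0<\beta<1$, $\delta>0$ and $0\le r<\infty$. Thus $\delta\le\gamma/2$, with equality if $r>0$. Set
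$$b=\sqrt{1-\beta},\qquad \alpha=\beta-\tfrac12,\qquad \rho=\sqrt r=\lim\Delta^2/\ell .$$

A *kernel* is a nonrandom Borel function $\phi:[0,\infty)\to[0,\infty)$, which may depend on $n,p,m,\Delta$. Let $\hat u$ be a top unit eigenvector of a given matrix, with $\hat u=0$ for the zero matrix. The matrix *succeeds* if $|\langle\hat u,u\rangle|\to1$ in probability, and *fails* if $|\langle\hat u,u\rangle|\to0$ in probability.

### 2.3. Classical PCA and norm screening

PCA succeeds when $m\Delta^2\gg\sqrt{np}+p$. Our main interest is the *rare regime*
$$\tfrac12<\beta<1-\tfrac\gamma2,\qquad r>0 .$$
Here the PCA condition is violated. However, $m\Delta^2\gg p$, so $u$ could be estimated if the labels were known.

Norm screening is the case $\phi=\mathbf 1_{[t,\infty)}$ of
$$R_\phi=\sum_i\phi(|X_i|^2)X_iX_i^\top .$$
In the rare regime, its threshold [5, Theorem 1.4] is
$$r_{\rm IF}=\begin{cases}\alpha,&\alpha\le(1-\gamma)/4,\\[1mm] \big(\sqrt{1-\gamma}-\sqrt{b^2-\gamma/2}\,\big)^2,&\text{otherwise.}\end{cases}$$
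As $\gamma\downarrow0$, this tends to the Ingster–Donoho–Jin detection boundary for sparse mixtures [9, 10].

## 3. Key ingredients and approach

### 3.1. Weights and degrees

We treat both matrices as sums over edges. For $K_\phi$, the edges are all pairs in $[n]$. For $R_\phi$, they are the pairs $\{0,i\}$, with $X_0=0$. For $e=\{i,j\}$ put $Z_e=X_i-X_j$ and $A_e=\phi(|Z_e|^2)$. Define
$$K=\sum_eA_eZ_eZ_e^\top,\qquad F_i=\sum_{e\ni i}A_eZ_eZ_e^\top,\qquad d_i=\sum_{e\ni i}A_e,\qquad W=\sum_{e\cap S\ne\emptyset}A_e ,$$
and $d_{\max}=\max_{i\in[n]}d_i$. The *levels* of points, noise vectors and pairs are
$$x_i=\frac{|X_i|^2-p}{\ell},\qquad \xi_i=\frac{|\varepsilon_i|^2-p}{\ell},\qquad t_{ij}=\frac{|X_i-X_j|^2-2p}{\ell}.$$

### 3.2. On the choice of the cut

The following count motivates our definitions. Keep the pairs with $t_{ij}\ge T=\rho+4y$. About $n^{1+b^2-4y^2}$ cross-cluster pairs survive, so the signal has exponent
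$$\mathsf s(y)=\delta+1+b^2-4y^2 .$$
A point of level $x$ has degree about $n^{1-(T-x)_+^2/3}$. The largest levels are $\rho+b$ in $S$ and $1$ in $B$. The noise has size about $p\,d_{\max}+(p\sum_i d_i^2)^{1/2}$, so the signal must beat three quantities.

**Definition 3.1.** A pair $(T,y)\in[0,\frac52]\times[0,b]$ is *feasible* if
$$\mathsf s(y)\ge\gamma+1-\tfrac13(4y-b)_+^2,\tag{F1}$$
$$\mathsf s(y)\ge\gamma+1-\tfrac13(T-1)_+^2,\tag{F2}$$
$$\mathsf s(y)\ge\tfrac\gamma2+\tfrac32-\tfrac15T^2.\tag{F3}$$
It is *strictly feasible* if all three inequalities are strict. In the rare regime, define $r^*=r^*(\beta,\gamma)$ by
$$\sqrt{r^*}=\min\{T-4y:(T,y)\text{ feasible}\},$$
and let $(T^*,y^*)$ be a minimiser.

For fixed $T$, the slack in each inequality is strictly decreasing in $y\in[0,b]$.

## 4. Main Results

### 4.1. Dimension reduction

**Theorem 4.1 (The optimal kernel).** *In the rare regime, the following hold.*

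1. *If $r>r^*$, then $K_\phi$ succeeds for $\phi(t)=\mathbf 1\{t\ge2p+T^*\ell\}$.*
2. *If $r<r^*$, then $K_\phi$ fails for every kernel.*
3. *We have $\alpha\le r^*<5\alpha$. If $\beta<3/4$ and $\gamma\le1-10\alpha+\frac23(5\sqrt\alpha-1)_+^2$, then*
$$r^*=\beta-\tfrac12,\qquad T^*=5\sqrt{r^*}.$$
*If $\beta>3/4$, then $r^*\to\big(\sqrt{5/2+15b^2}-4b\big)^2$ as $\gamma\downarrow0$.*

The bound on $\gamma$ in part 3 is positive for every $\beta\in(1/2,3/4)$. In that range, $K_\phi$ reaches the Ingster–Donoho–Jin boundary, and at $r=r^*$ the cut is $2p+(5+o(1))\Delta^2$.

**Theorem 4.2 (The midpoint kernel and the $p^{1/4}$ barrier).**

1. *In the rare regime, $K_{\phi_{\rm mid}}$ succeeds if $r>20(\beta-\frac12)$ and fails if $r<20(\beta-\frac12)$.*
2. *Let $r=0$. If $\delta+1-\beta>(1+\gamma)/2$, then $K_{\phi_{\rm mid}}$ succeeds. If $\delta+1-\beta<(1+\gamma)/2$, then $K_\phi$ fails for every kernel.*

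*Remark 4.3.* The condition in part 2 is the PCA condition, written in exponents. So truncation can work far below $\Delta=p^{1/4}$, but there no kernel improves on the exponent of PCA. In the rare regime, the bound in [4, Theorem 4.1] is informative only if $m\gg p/\log n$. Our results extend down to $m=p^{1/2+\epsilon}$.

We now compare with norm screening.

**Theorem 4.4 (Orthogonality for norm weights).** *In the rare regime, if $r<r_{\rm IF}$, then $R_\phi$ fails for every kernel.*

For indicator kernels, this is the conjecture stated after Theorem 1.4 of [5], where it is verified for a restricted range of cuts. To pass to their model, exchange $n$ and $p$, and condition on their labels and on the set of useful features.

Both thresholds can be crossed by changing a sign. Let $\bar X$ be the sample mean, put $V_{ij}=X_i+X_j-2\bar X$, and define
$$H=\sum_{i<j}\mathbf 1\{|V_{ij}|^2\ge2p+2\sqrt2\,\ell\}\,V_{ij}V_{ij}^\top .$$
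The score $|V_{ij}|^2$ is the two-point case of the subset score of [7].

**Theorem 4.5 (Truncated sums).** *In the rare regime, suppose that $\frac12(1-b)^2<r\le(1-b)^2$, and put $y=(2^{-1/2}-\rho)_+$. Then $H$ succeeds if*
$$\gamma/2<\min\big\{2b^2-4y^2,\ b^2-4y^2+\tfrac13(4y-b)_+^2\big\}.$$
*The right side is positive.*

*Remark 4.6.* For $\beta>5/9$ we have $\frac12(1-b)^2<\beta-\frac12$. So for small $\gamma$ there is an interval of $r$ on which $H$ succeeds while every $K_\phi$ and every $R_\phi$ fails. For $\beta\ge3/4$, the sufficient value of $r$ is half of $r_{\rm IF}$ in the limit $\gamma\downarrow0$. For example, at $\beta=3/4$ and $\gamma=0.04$, both families need $r\ge0.25$, while $H$ succeeds at $r=0.14$.

### 4.2. Clustering accuracy

Split the sample at random into halves. For $i$ in one half, compute $\hat u$ from the other half, and assign $i$ to $S$ if $|\langle\hat u,X_i-\bar X\rangle|>\Delta/2$.

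**Corollary 4.7.** *In every case of success in Theorems 4.1, 4.2 and 4.5, this rule recovers $S$ exactly whp.*

## 5. Proof overview

**Success.** We discard points of atypical norm. The expectation of $K$ is then a multiple of the identity plus a spike along $u$, and the fluctuation is bounded in terms of the degrees (Appendix B).

**Spread of the spectrum.** For an arbitrary kernel, no limiting spectrum is available. We instead work with
$$g=\lambda_1(K)-\lambda_{2k}(K),\qquad k=\lceil p/\Lambda\rceil .$$
We bound $g$ from below in two ways: by one large degree, or by many moderate degrees. The second argument uses a soft spectral edge, borrowed from the barrier method of [11].

**Orthogonality.** If $\Delta^2W\le n^{-c}g$, the edges meeting $S$ can be replaced by a small sample, as in Rudelson's method [12]. That sample involves too few points of $S$ to break rotation invariance (Appendix C).

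**Comparison.** For any kernel, one short window of distances carries a logarithmic fraction of the signal. Below $r^*$, that window alone creates more noise than signal (Appendix D).

## Appendix A. Preliminaries

Wop, uniformly in the indices, $|X_i|^2=(1+o(1))p$, $|Z_e|^2\le3p$ and $|\langle\varepsilon_i,u\rangle|\le\Lambda$. We use these facts without comment, and pass to subsequences freely.

A variable has *rate* $J$ if its density is $n^{-J(x)+o(1)}$, locally uniformly in $x$, and its tails have the corresponding exponents.

**Lemma A.1.** *(a) If $Z\sim N(a,I_p)$ and $|a|^2/p\to\nu\in\{0,1\}$, then $(|Z|^2-p-|a|^2)/\ell$ has rate $x^2/(1+2\nu)$.*

*(b) If $Z,Z'$ have fixed lengths $(1+o(1))\sqrt p$ and independent uniform directions, then $2\langle Z,Z'\rangle/\ell$ has rate $x^2/2$.*

*Proof.* Write $|Z|^2-|a|^2=\chi^2_{p-1}+2|a|G+G^2$, with $G$ an independent standard normal. By Stirling's formula and log-concavity, $(\chi^2_{p-1}-p)/\ell$ has rate $x^2$, and its density is everywhere at most $n^{o(1)}$. Wop $G^2/\ell=o(1)$, and $2|a|G/\ell$ is normal with variance $(\nu+o(1))/\Lambda$. Convolution gives (a). For (b), the cosine has density proportional to $(1-s^2)^{(p-3)/2}$. ∎

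This gives the following rates.

| Variable | Rate |
|---|---|
| $\xi_i$ | $x^2$ |
| $x_i$, for $i\in S$ | $(x-\rho)^2$ |
| $t_{ij}$, within a cluster | $t^2/4$ |
| $t_{ij}$, across clusters | $(t-\rho)^2/4$ |
| $t_{ij}$ given $X_i$, for $j\in B$ | $(t-x_i)^2/3$ |
| $t_{ij}$ given the norms, for $i,j\in B$ | $(t-x_i-x_j)^2/2$ |

Given the norms, the variables $\langle\varepsilon_i,\varepsilon_j\rangle$ are *pairwise independent*, by rotation invariance. Fix $\epsilon_n\to0$ so slowly that whp $|\xi_i|\le1+\epsilon_n$ on $B$, and $|\xi_i|,|x_i-\rho|\le b+\epsilon_n$ on $S$. Let $\Omega$ be the event that these bounds hold on $S$.

**Lemma A.2.** *Wop, for all $w\in[0,\infty)^n$,*
$$\Big\|\sum_iw_i\varepsilon_i\varepsilon_i^\top\Big\|\le C(p\|w\|_\infty+\Lambda\|w\|_1).$$

*Proof.* A $p\times j$ standard Gaussian matrix has norm above $\sqrt p+\sqrt j+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2p+4j\Lambda$ and a union bound over subsets of $[n]$. This proves the claim for $w\in\{0,1\}^n$. Now integrate over the level sets of $w$. ∎

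For independent positive semidefinite $p\times p$ matrices $M_i$, symmetrisation and the matrix Khintchine inequality [13] give
$$\mathbb E\Big\|\sum(M_i-\mathbb EM_i)\Big\|\le C\sqrt\Lambda\;\mathbb E\Big\|\sum M_i^2\Big\|^{1/2}.\tag{A1}$$
If also $\|M_i\|\le\mu$, the matrix Bernstein inequality [13] gives
$$\mathbb E\Big\|\sum(M_i-\mathbb EM_i)\Big\|\le C\Big(\Lambda\mu\Big\|\sum\mathbb EM_i\Big\|\Big)^{1/2}+C\Lambda\mu.\tag{A2}$$

## Appendix B. Signal and fluctuation for a hard cut

**Proposition B.1.** *Let $\phi(t)=\mathbf 1\{t\ge2p+(T+o(1))\ell\}$ with $T\ge0$. Put $y=(T-\rho)_+/4$ and $T_0=\min\{T,\frac52\}$. If $(T_0,y)$ is strictly feasible, then $K_\phi$ succeeds.*

*Proof.* Write $\mathsf s=\mathsf s(y)>0$. Condition (F1) forces $y<b$. Set $A_e=0$ whenever $e$ contains a point $i\in B$ with $\xi_i>1+\epsilon_n$, or a point $i\in S$ with $\xi_i>b+\epsilon_n$. Whp this changes nothing. Now $|Z_e|^2\le5p$ on every kept edge. Let $W_\times$ count the kept cross-cluster edges.

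*The mean.* We have $\mathbb EW_\times=n^{1+b^2-4y^2+o(1)}$. The upper bound is the tail of $t_{ij}$. For the lower bound, consider the event
$$\xi_i,\xi_j\in[y,y+\epsilon],\qquad -2\langle\varepsilon_i,\varepsilon_j\rangle/\ell\ge2y+\epsilon,$$
and let $\epsilon\downarrow0$.

By symmetry, $\mathbb EK=aI+s\,uu^\top$, and edges within a cluster contribute only to $a$. Fix a unit vector $u'\perp u$. On a cross-cluster edge, wop $\langle Z_e,u\rangle^2-\langle Z_e,u'\rangle^2\ge\Delta^2/2$. Hence $s\ge n^{\mathsf s-o(1)}$.

*The fluctuation.* For $J\subset[n]$, let $K_J$ be the part of $K$ from edges between $J$ and $J^c$. Then $K$ is twice the average of $K_J$ over all $J$. Let $\mathbb E_J$ integrate out the points in $J$. Jensen's inequality gives
$$\mathbb E\|K_J-\mathbb EK_J\|\le\mathbb E\|K_J-\mathbb E_JK_J\|+\mathbb E\|K_J-\mathbb E_{J^c}K_J\|.$$
Given one side, $K_J$ is a sum of independent matrices $0\preceq M_i\preceq F_i$, and $M_i^2\preceq5p\,d_iF_i$. Also,
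$$\sum_id_iF_i=\sum_{i<j}A_{ij}(d_i+d_j)Z_{ij}Z_{ij}^\top\preceq6d_{\max}W_\times\theta\theta^\top+3\sum_iw_i\varepsilon_i\varepsilon_i^\top ,$$
where $w_i=\sum_jA_{ij}(d_i+d_j)$. Here $\|w\|_\infty\le2d_{\max}^2$ and $\|w\|_1=2\sum d_i^2$. If $d_i'$ is the degree of $i$ within its own cluster, then $\sum d_i^2\le2\sum d_i'^2+4d_{\max}W_\times$. So (A1) and Lemma A.2 give
$$(\mathbb E\|K-\mathbb EK\|)^2\le n^{o(1)}\,\mathbb E\Big[(p\,d_{\max})^2+p\,d_{\max}\Delta^2W_\times+p\sum_id_i'^2\Big]+o(1).\tag{B1}$$

Condition on $X_i$, and apply Lemma A.1 and Chernoff's bound. Wop, $d_{\max}$ has exponent at most the largest of
$$1-\tfrac13(T_0-1)_+^2,\qquad 1-\tfrac13(4y-b)_+^2,\qquad b^2-\tfrac13(4y-1)_+^2 .$$
These bound the degrees within a cluster, from $S$ to $B$, and from $B$ to $S$. The first is positive. The third is at most the second, because $c\mapsto c^2+\frac13(4y-c)_+^2$ increases for $c\ge y$. By (F1) and (F2), wop $p\,d_{\max}\le n^{\mathsf s-c}$ for some $c>0$.

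Since $\min_x\{x^2+\frac23(T_0-x)_+^2\}=\frac25T_0^2$, expanding the square gives
$$\mathbb E\sum_id_i'^2\le n^{2-T_0^2/4+o(1)}+n^{3-2T_0^2/5+o(1)}.$$
The second term dominates because $T_0\le\frac52$. Using (F3), every term of (B1) is $o(s^2)$. The Davis–Kahan theorem completes the proof. ∎

## Appendix C. The spectrum for an arbitrary kernel

This appendix applies to both $K_\phi$ and $R_\phi$. Put $K_i=K-F_i$, which is independent of $X_i$.

**Lemma C.1 (One large degree).** *For any nonrandom integer $q\in[p/\Lambda^2,p/2]$, wop*
$$\lambda_1(K)-\lambda_{2q}(K)\ge q\,d_{\max}/10 .$$
*In particular, wop $p\,d_{\max}\le10\Lambda g$.*

*Proof.* Let $P$ project onto $q$ top eigenvectors of $K_i$. By independence, wop $|PX_i|^2\ge q/2$ and
$$|\langle PX_i,X_j\rangle|\le(\Delta+\Lambda)|X_j|\le q/4\qquad\text{for all }j\ne i .$$
So $v=PX_i/|PX_i|$ satisfies $\langle v,Z_e\rangle^2\ge q/8$ for every $e\ni i$. Therefore $\lambda_1(K)\ge\lambda_q(K_i)+q\,d_i/8$. On the other hand, Weyl's inequality gives
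$$\lambda_{2q}(K)\le\lambda_q(K_i)+\operatorname{tr}F_i/q\le\lambda_q(K_i)+3\Lambda^2d_i .$$
Subtract, and maximise over $i$. ∎

From now on, put $a_e=\min\{1,pA_e\}$.

**Lemma C.2 (Many moderate degrees).** *Let $\mathcal I$ be the set of $i\in B$ whose level lies in a nonrandom interval, and let $Y=\sum_{i\in\mathcal I}\sum_{e\ni i}a_e$. For large $n$,*
$$\mathbb E\big[\mathbf 1_\Omega Y\,\mathbf 1\{g\le1/\Lambda\}\big]\le4\Lambda\sqrt{p\,\mathbb E|\mathcal I|}+\frac{48\Lambda^3}{\sqrt p}\,\mathbb E[\mathbf 1_\Omega Y]+1 .$$

*Proof.* For symmetric $M$, let $z(M)>\lambda_1(M)$ be the solution of $\operatorname{tr}(zI-M)^{-1}=p$. Define the following functions of $M$:
$$Q=(zI-M)^{-1},\qquad h=z-\lambda_1=\frac1{\|Q\|},\qquad \eta=\min\{1,(2\Lambda h-1)_+\},\qquad \Gamma=\eta\,(Q-I).$$
Then $\operatorname{tr}\Gamma=0$ and $\|\Gamma\|\le2\Lambda$. Since $p\ge2k/(h(K)+g)$, the event $g\le1/\Lambda$ implies $\eta(K)=1$.

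Fix $i\in B$, and put $v_i=X_i/|X_i|$ and $\tau_i=p\,d_i$. Unprimed symbols refer to $K$, and primed symbols to $K_i$. The vector $v_i$ is uniform, and independent of $|X_i|$ and of the other points. By concentration on the sphere, wop
$$|v_i^\top(Q'-I)v_i|\le\Lambda\|Q'\|/\sqrt p,\qquad |v_i^\top Q'X_j|\le\Lambda\|Q'\|\quad(j\ne i).\tag{C1}$$
We claim that wop
$$v_i^\top(\Gamma-\Gamma')v_i\ge\tfrac12\eta\tau_i-24\Lambda^3p^{-1/2}\min\{1,\tau_i\}.\tag{C2}$$
The left side equals
$$\eta\,v_i^\top(Q-Q')v_i+(\eta-\eta')\,v_i^\top(Q'-I)v_i .$$
Both $\zeta=z-z'$ and $\lambda_1-\lambda_1'$ lie in $[0,\|F_i\|]$, and $\operatorname{tr}F_i\le3\tau_i$. Hence $|\eta-\eta'|\le6\Lambda\min\{1,\tau_i\}$. If $\eta=0$, then (C2) follows from (C1), because $\eta'>0$ implies $\|Q'\|\le2\Lambda$.

Suppose now that $\eta>0$, so that $\|Q\|\le2\Lambda$. Take $q=\lceil p/\Lambda^2\rceil$. Since $\operatorname{tr}Q=p$, we have $\lambda_{2q}(Q)\ge\frac12$. Thus $\lambda_1(K)-\lambda_{2q}(K)\le2$, and Lemma C.1 gives $\tau_i\le20\Lambda^2$.

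For positive definite matrices, $M^{-1}\succeq N^{-1}+N^{-1}(N-M)N^{-1}$. Applying this in both directions gives
$$Q'(F_i-\zeta I)Q'\preceq Q-Q'\preceq Q(F_i-\zeta I)Q .$$
Take traces in the right inequality and use $\operatorname{tr}Q^2\ge p$. This yields $\zeta\le12\Lambda^2\tau_i/p$. Hence $h'\ge h-\zeta\ge1/(4\Lambda)$, that is, $\|Q'\|\le4\Lambda$. The left inequality and (C1) now give
$$v_i^\top(Q-Q')v_i\ge\sum_{e\ni i}A_e(v_i^\top Q'Z_e)^2-\zeta\|Q'\|^2\ge(1-o(1))\tau_i .$$
This proves (C2).

Multiply (C2) by $\mathbf 1_\Omega$, sum over $\mathcal I$, and take expectations. The exceptional events contribute $o(1)$, because $Y\le n^2$ and $\Gamma,\Gamma'$ are bounded. The terms containing $\Gamma'$ have mean zero. Moreover,
$$\mathbb E\Big|\sum_{i\in\mathcal I}v_i^\top\Gamma v_i\Big|\le2\Lambda\sqrt p\;\mathbb E\Big\|\sum_{i\in\mathcal I}(v_iv_i^\top-I/p)\Big\|_{\rm F}\le2\Lambda\sqrt{p\,\mathbb E|\mathcal I|}.$$
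The lemma follows from $\sum_{\mathcal I}\min\{1,\tau_i\}\le Y\le\sum_{\mathcal I}\tau_i$. ∎

**Lemma C.3 (Orthogonality).** *If $\Delta^2W\le n^{-c}g$ whp for some $c>0$, then $K$ fails.*

*Proof.* By Lemma C.1, wop $g=0$ implies $K=0$, so we may assume $g>0$. Write $K=K^B+K^S$, where $K^S$ collects the edges meeting $S$. Lemmas A.2 and C.1 give, whp,
$$\|K^S\|\le C(p\,d_{\max}+\Delta^2W)\le C\Lambda g .$$

*Sampling.* Let $N=\lceil pn^{-c/2}/\Delta^2\rceil$. Given the data, and if $W>0$, draw $N$ edges meeting $S$ independently with probabilities $A_e/W$. Apply (A2) with $\mu=3pW/N\le3n^{-c/2}g$. For some outcome $e_1,\dots,e_N$,
$$\Big\|K^S-\frac WN\sum_{l=1}^NZ_{e_l}Z_{e_l}^\top\Big\|=o(g).$$
Let $e_0$ be the heaviest edge meeting $S$. Round $W$ to $jA_{e_0}/n^2$, with an integer $0\le j\le n^4$. This adds an error of at most $3pW/n^2=o(g)$.

Thus whp $\|K-M_\pi\|=o(g)$ for some label $\pi=(j,e_0,\dots,e_N)$, where
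$$M_\pi=K^B+\frac{jA_{e_0}}{n^2N}\sum_{l=1}^NZ_{e_l}Z_{e_l}^\top .$$
The choice $j=0$ covers $W=0$. There are at most $n^{2N+7}$ labels.

*Change of measure.* Fix $\pi$. Let $P_\pi$ project onto the eigenspaces of $M_\pi$ with eigenvalues strictly above $\lambda_{2k}(M_\pi)$. Its rank is below $2k$. The matrix $M_\pi$ involves at most $2N+2$ points of $S$. If these had mean zero, its law would be rotation invariant, and we would have
$$\mathbb P\big(|P_\pi u|>3\Lambda^{-1/2}\big)\le2e^{-c'p/\Lambda}.$$
Restoring their means introduces a likelihood ratio with second moment at most $e^{(2N+2)\Delta^2}$. Since $N(\Delta^2+\Lambda)=o(p/\Lambda)$, Cauchy–Schwarz and a union bound show that whp $|P_\pi u|\le3\Lambda^{-1/2}$ for all $\pi$.

*Conclusion.* For the label found above, $\hat u^\top M_\pi\hat u\ge\lambda_1(M_\pi)-o(g)$, while $\lambda_1(M_\pi)-\lambda_{2k}(M_\pi)\ge g/2$. Hence $|(I-P_\pi)\hat u|=o(1)$, and so $\langle\hat u,u\rangle=o(1)$. ∎

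## Appendix D. Failure of every kernel

### D.1. Normalisation

Put
$$\mathcal W=\mathbb E\Big[\mathbf 1_\Omega\sum_{e\cap S\ne\emptyset}a_e\Big],\qquad w_0=n^{\gamma-\delta-c},$$
where $c\in(0,\gamma/4)$ will be chosen later.

**Lemma D.1.** *Suppose that $g\ge1/(10\Lambda)$ whp whenever $\phi$ is rescaled so that $\mathcal W=w_0$. Then $K$ fails.*

*Proof.* Rescaling $\phi$ does not change $\hat u$. As the scale grows, $\mathcal W$ increases continuously from $0$ to $\mathbb E[\mathbf 1_\Omega\#\{e:e\cap S\ne\emptyset,\ A_e>0\}]$.

If this limit is at most $w_0$, then whp $W\le\Lambda w_0d_{\max}$ by Markov's inequality. Otherwise, rescale so that $\mathcal W=w_0$. Since $pA_e\le a_e\max\{1,p\,d_{\max}\}$, whp $pW\le\Lambda w_0\max\{1,p\,d_{\max}\}$.

In either case, Lemma C.1 and the hypothesis give $pW\le10\Lambda^2w_0g$ whp. Thus $\Delta^2W\le n^{-c+o(1)}g$, and Lemma C.3 applies. ∎

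### D.2. The noise created by a window

For the rest of this appendix, $K=K_\phi$. Whp all $|t_{ij}|\le\rho+4$, so we may assume that
$$f(t)=\min\{1,p\,\phi(2p+t\ell)\}$$
vanishes outside this range. Divide the range into $\lceil\Lambda\rceil$ equal *windows*. Define $D_T(x)=1-\frac13(T-x)^2$ and
$$\mathsf N(T)=\max\Big\{\gamma+\max_{|x|\le1\text{ or }|x-\rho|\le b}D_T(x),\ \ \max_{|x|\le1}\Big[\frac{\gamma+1-x^2}2+D_T(x)\Big]\Big\}.$$

**Lemma D.2.** *Suppose that $\mathcal W\le p$, and that intervals $U$ shrinking to $T$ satisfy $\int_Uf\ge n^{-\omega-o(1)}$. If $\mathsf N(T)>\gamma+\omega$, then $g\ge1/(10\Lambda)$ whp.*

*Proof.* By continuity, one of two cases holds.

*Case 1: $D_T(x)>\omega$ for some $x$ with $|x|<1$ or $|x-\rho|<b$.* Whp some point $i$ has level within $1/\Lambda$ of $x$. Given any such $X_i$, the variables $a_{ij}\in[0,1]$, $j\in B\setminus\{i\}$, are independent. Their sum has mean at least $n^{D_T(x)-\omega-o(1)}$, so wop it exceeds $1$. Hence whp $p\,d_{\max}\ge1$, and Lemma C.1 applies.

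*Case 2: for some $x$ with $|x|<1$,*
$$\tfrac12(1-x^2)+D_T(x)-\omega>\gamma/2.\tag{D1}$$
Let $\mathcal I=\{i\in B:|x_i-x|\le1/\Lambda\}$, so that $\mathbb E|\mathcal I|=n^{1-x^2+o(1)}$. Let $Y'$ be the part of $Y$ from edges inside $B$. Then
$$\mathbb EY'=n^{1-x^2+o(1)}\int f(t)\,n^{D_t(x)}\,dt .$$
Replace $U$ by the window contributing most to this integral, and update $T$ and $\omega\ge0$ along a subsequence. Then (D1) still holds, and $\mathbb EY'=n^{1-x^2+D_T(x)-\omega+o(1)}$.

By (D1), $D_T(x)>-\frac12$, so $x'=(T-x)/3$ lies in $(-1,1)$. Whp $|\mathcal I|=n^{1-x^2+o(1)}$, and $n^{1-x'^2+o(1)}$ points of $B$ have level within $1/\Lambda$ of $x'$. Given the norms, each pair between these two sets has $\mathbb Ea_{ij}\ge n^{-\omega-2x'^2-o(1)}$. Since $1-3x'^2=D_T(x)$, the conditional mean of $Y'$ is at least $n^{-o(1)}\mathbb EY'$. By pairwise independence, its conditional variance is at most twice its conditional mean. Hence whp $Y\ge n^{-o(1)}\mathbb EY'$.

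Also $\mathbb E[\mathbf 1_\Omega Y]\le\mathbb EY'+p$. By (D1), the right side of Lemma C.2 is therefore at most $n^{-c'}\mathbb EY'$ for some $c'>0$. It follows that $\mathbb P(g\le1/\Lambda)\to0$. ∎

### D.3. Comparison with the signal

**Proposition D.3.** *If no feasible pair has $T-4y\le\rho$, then $K_\phi$ fails for every kernel.*

*Proof.* Define
$$\Sigma_1(T)=\delta+\max_{|y|\le b}\{b^2-y^2+D_T(\rho+y)\},\qquad \Sigma_2(T)=\delta+2b^2-T^2/4 .$$
These account for cross-cluster edges and for edges inside $S$, respectively. By Appendix A,
$$\mathcal W\le n^{-\delta+o(1)}\int f(t)\big(n^{\Sigma_1(t)}+n^{\Sigma_2(t)}\big)\,dt.\tag{D2}$$

*Step 1: $\Sigma_1<\mathsf N$ everywhere.* Suppose that $\Sigma_1(T)\ge\mathsf N(T)$. If $|T-\rho|\ge4b$, the maximum defining $\Sigma_1$ is at an endpoint. Then $\Sigma_1(T)\le\mathsf N(T)-(\gamma-\delta)$, which is impossible.

So $y=|T-\rho|/4<b$ and $\Sigma_1(T)=\mathsf s(y)$. Evaluating $\mathsf N(T)$ shows that $(|T|,y)$ satisfies (F1) and (F2). If $|T|\le\frac52$, the choice $x=2T/5$ gives (F3) as well. Since $\rho'=|T|-4y\le\rho$, the hypothesis forces $|T|>\frac52$.

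Now decrease $y$ along the line $(\rho'+4y,y)$. Condition (F1) persists, and so does (F2). Indeed, if $\rho'+b\ge1$, then (F2) follows from (F1). Otherwise, its slack has derivative $\frac83(\rho'+y-1)<0$ in $y$.

Stop when the first coordinate is $\frac52$. If $y=0$ is reached first, use $(\frac52,0)$, where (F1) implies (F2). When $T=\frac52$, (F2) implies (F3). We have found a feasible pair with $T-4y\le\rho$, a contradiction.

*Step 2: $\Sigma_2<\mathsf N$ on $[-4,4]$.* The choice $x=T/4$ gives $\mathsf N(T)\ge\frac\gamma2+\frac32-\frac14T^2$. So $\Sigma_2(T)\ge\mathsf N(T)$ would give $\mathsf s(0)\ge\frac\gamma2+\frac32\ge\gamma+1$. Then $(0,0)$ would be feasible.

*Step 3.* By compactness, choose $c\in(0,\gamma/4)$ so that both inequalities hold with slack $2c$ on the relevant ranges. Suppose that $\mathcal W=w_0$. By (D2), along a subsequence some window $U$ shrinks to a point $T$, with $\int_Uf=n^{-\omega+o(1)}$, $\omega\ge0$, and
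$$\max\{\Sigma_1(T),\Sigma_2(T)\}-\omega\ge\gamma-c .$$
Since $\Sigma_2<0$ outside $[-4,4]$, we obtain $\mathsf N(T)\ge\gamma+\omega+c$. Lemmas D.2 and D.1 complete the proof. ∎

## Appendix E. Proofs of the main results

**Proof of Theorem 4.1.** In the rare regime, (F3) reads $T^2\ge5\alpha+20y^2$. By Cauchy–Schwarz, it implies $T-4y\ge\sqrt\alpha$, with equality only at $(5\sqrt\alpha,\sqrt\alpha)$. Since $b^2>\gamma/2$, the pair $(\sqrt{5\alpha+20y^2},y)$ is feasible for small $y>0$. Therefore $r^*<5\alpha$ and $y^*>0$.

If $r>r^*$, then $y=(T^*-\rho)_+/4<y^*$. So $(T^*,y)$ is strictly feasible, and Proposition B.1 gives part 1. Part 2 is Proposition D.3.

For $\beta<3/4$, the pair $(5\sqrt\alpha,\sqrt\alpha)$ lies in the allowed rectangle. There (F2) is the stated bound on $\gamma$. It implies (F1), because $\alpha+b^2=\frac12$ gives $\sqrt\alpha+b\le1$.

For $\beta>3/4$, the function $\sqrt{5\alpha+20y^2}-4y$ decreases on $[0,b]$. Its value at $b$ is $\sqrt{5/2+15b^2}-4b$, which is thus a lower bound for $\sqrt{r^*}$. Conversely, fix $y<b$ close to $b$, and take $T=\sqrt{5\alpha+20y^2}\in(1,\frac52)$. As $\gamma\downarrow0$, the slacks in (F1) and (F2) tend to $\frac43(b-y)^2$ and $\frac2{15}(T-\frac52)^2$. Both are positive, which proves the limit. ∎

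**Proof of Theorem 4.2.** Both claims of success follow from Proposition B.1 with $T=\rho/2$ and $y=0$.

Suppose that $r<20\alpha$ in the rare regime. Then
$$\mathsf N(\rho/2)\ge\tfrac\gamma2+\tfrac32-\tfrac r{20}>\mathsf s(0).$$
Choose $\omega>0$ with $\mathsf s(0)<\gamma+\omega<\mathsf N(\rho/2)$, and multiply $\phi_{\rm mid}$ by $n^{-\omega}/p$. At most $mn$ edges meet $S$, so $\mathcal W\le p$ and $\Delta^2W\le n^{\mathsf s(0)-\gamma-\omega+o(1)}$. Apply Lemma D.2 to an interval of length $1/\Lambda$ just above the cut, and then apply Lemma C.3.

If $r=0$, a feasible pair with $T\le4y$ would give $\delta+b^2\ge(1+\gamma)/2$, by (F3). So Proposition D.3 proves the remaining claim. ∎

**Proof of Theorem 4.4.** Put $\nu=\sqrt{b^2-\gamma/2}$ and $\psi(x)=b^2-(x-\rho)^2$. Then
$$\max_{\psi(x)\ge\gamma/2}\big\{\psi(x)-\tfrac12(1-x^2)\big\}=\rho^2-\alpha-\tfrac12(\rho-\nu)_+^2 .$$
The right side increases in $\rho$ and vanishes at $r=r_{\rm IF}$. So for small $c>0$,
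$$\psi(x)\ge\gamma/2-c\quad\Longrightarrow\quad\tfrac12(1-x^2)\ge\psi(x)+2c .$$

Let $f(x)=\min\{1,p\,\phi(p+x\ell)\}$, and suppose that $\mathcal W=w_0=n^{\gamma/2-c}$. Divide $[\rho-1,\rho+1]$ into $\lceil\Lambda\rceil$ windows. Along a subsequence, some window $U$ shrinks to a point $x$, with $\int_Uf=n^{-\omega+o(1)}$, $\omega\ge0$ and $\psi(x)-\omega\ge\gamma/2-c$. Hence
$$\tfrac12(1-x^2)-\omega\ge\gamma/2+c .$$
Take $\mathcal I=\{i\in B:x_i\in U\}$. Then $Y$ is a sum of independent $[0,1]$-valued variables, and
$$\mathbb EY=n^{1-x^2-\omega+o(1)}\ge n^{c-o(1)}\sqrt{p\,\mathbb E|\mathcal I|}.$$
Whp $Y\ge\mathbb EY/2$, so Lemma C.2 gives $g>1/\Lambda$ whp. Apply Lemma D.1. ∎

**Proof of Theorem 4.5.** The assumptions give $\rho+b\le1$ and $y<b/\sqrt2$. The latter makes both terms of the minimum positive.

For a pair with $\nu\in\{0,1,2\}$ points in $S$, we have $V_{ij}=(\nu-2m/n)\theta+\varepsilon_i+\varepsilon_j-2\bar\varepsilon$. Wop $|\bar\varepsilon|=o(1)$ and, uniformly over pairs,
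$$|V_{ij}|^2=|\varepsilon_i+\varepsilon_j|^2+(\nu^2\rho+o(1))\ell .$$
Up to $o(1)$, a pair is therefore kept when $(|\varepsilon_i+\varepsilon_j|^2-2p)/\ell$ exceeds $2\sqrt2-\nu^2\rho$.

Bound the degrees as in Proposition B.1. Expected degrees into $B$ have exponent at most $1-\frac13(2\sqrt2-1)^2<0$. Those from $B$ into $S$ have exponent at most $b^2-\frac13(2\sqrt2-2+b)^2<0$. Hence whp
$$d_{\max}\le n^{(b^2-(4y-b)_+^2/3)_++o(1)}.$$

Let $N$ be the number of kept pairs. By Markov's inequality, whp only $n^{o(1)}$ of them lie inside $B$. Whp $S$ contains $n^{b^2-y^2+o(1)}$ points with $|\xi_i-y|\le1/\Lambda$. Given the noise norms, each pair of these passes the cut with probability at least $n^{-2y^2-o(1)}$. Pairwise independence and Chebyshev's inequality give $N\ge n^{2b^2-4y^2-o(1)}$ whp. By the condition on $\gamma$, $p\,d_{\max}=o(\Delta^2N)$.

Consider the matrix whose columns are the kept $V_{ij}$. Its part proportional to $\theta$ has rank one and squared norm at least $\Delta^2N/2$. By Lemma A.2, the remainder has squared norm at most $C(p\,d_{\max}+\Lambda N)=o(\Delta^2N)$. So its top left singular vector aligns with $u$. ∎

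**Proof of Corollary 4.7.** Whp each half has the same parameters $\beta,\gamma,\delta,r$ as the full sample, so $|\langle\hat u,u\rangle|\to1$. By independence, wop $|\langle\hat u,\varepsilon_i\rangle|\le\Lambda=o(\Delta)$ for every point being classified. Also wop $|\bar X|=o(\Delta)$. Hence whp $|\langle\hat u,X_i-\bar X\rangle|=\Delta(\mathbf 1\{i\in S\}+o(1))$, uniformly in $i$. ∎
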